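# Randomized pruning of neural networks: a proof by majority of signs

Claude

*Autonomous unpublished manuscript*

**Abstract:**

We give a short proof of the theorem of Šámalová and Šámal on the error of randomly pruned networks in Banach spaces of Rademacher type $t$. Earlier proofs pass from the sample to the definition of type by symmetrization. We use instead the fact that among $2n-1$ signs some $n$ agree. Besides the definition of type, the proof needs only convexity and Markov's inequality. It lowers the constant from $2T$ to $2^{1/t}T$, where $T$ is the type constant. We also treat integral representations and kernel-based networks.

**Keywords:**
randomized pruning, error estimate, Rademacher type, Maurey's lemma, pigeonhole principle

---

A function in the closed convex hull of a set of units can be approximated by few units in two classical ways. The units may be added one at a time (Jones [Jo92], Barron [Ba93]), or drawn at random (Maurey [Ps81], Darken et al. [DDGS93]). Šámalová and Šámal [SaSa08] turned the second way into a pruning algorithm. Their main result, Theorem 2.1, bounds the probability that a random sample gives a poor approximation.

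The difficulty is that Rademacher type concerns sums with random signs, while the sample has no signs. In [SaSa08] this step is delegated to Proposition 9.11 of Ledoux and Talagrand [LeTa91]. The shortest complete arguments we know, such as those in Siegel and Xu [SiXu21, Theorem 1] and Ivanov [Iv26, Lemma 2.2], carry it out by symmetrization. They subtract an independent copy from each term, check that signs can be inserted without changing the joint distribution, and return from the differences to the original terms.

In this article we avoid making anything symmetric. A signed sum of $2n-1$ terms always contains $n$ terms with a common sign, and the other terms can be averaged away.

Section 1 contains the proof. In Section 2 we compare it with earlier work and discuss the constant. Section 3 deals with kernel-based networks.

## 1 Randomized Algorithms

As in [LeTa91], a Banach space $X$ has *Rademacher type* $t\in[1,2]$ with constant $T\ge 1$ if for every $m$ and all $x_1,\dots,x_m\in X$

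$$
\frac1{2^m}\sum_{s\in\{-1,1\}^m}\Big\|\sum_{j=1}^m s_jx_j\Big\|^t\le T^t\sum_{j=1}^m\|x_j\|^t. \tag{1.1}
$$

**Theorem 1.1 (Error of random sampling [SaSa08, Theorem 2.1], with explicit constant)** *Let $X$ have type $t$ with constant $T$, and put $C=2^{1/t}T$. Consider $\mathcal G\subset X$, $f\in\operatorname{cl}\operatorname{conv}\mathcal G$ and $\rho>0$ such that $\|g-f\|\le\rho$ for all $g\in\mathcal G$. Let $f_{apx}=\sum_{i=1}^Nc_ih_i$ be a convex combination of elements $h_i\in\mathcal G$ with $\|f-f_{apx}\|<\varepsilon$.*

*Draw $g_1,\dots,g_n$ independently, choosing $h_i$ with probability $c_i$, and put $g_{apx}=\frac1n\sum_{j=1}^ng_j$. Then for every $Q>1$*

$$
\Pr\Big[\|g_{apx}-f\|>Q^{1/t}\Big(\frac{C(\rho+\varepsilon)}{n^{1-1/t}}+\varepsilon\Big)\Big]<\frac1Q. \tag{1.2}
$$

**Proof:** Extend the sample to $2n-1$ independent draws and put $Z_j=g_j-f_{apx}$. These vectors are independent and identically distributed, with $EZ_j=0$ and $\|Z_j\|\le\rho+\varepsilon$.

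Fix any signs $s_1,\dots,s_{2n-1}$. They agree on some set $J$ of $n$ positions. If we hold the $Z_j$ with $j\in J$ fixed and average over the others, the sum $\sum_j s_jZ_j$ averages to $\pm\sum_{j\in J}Z_j$. Since $\|\cdot\|^t$ is convex,

$$
E\Big\|\sum_{j=1}^nZ_j\Big\|^t=E\Big\|\sum_{j\in J}Z_j\Big\|^t\le E\Big\|\sum_{j=1}^{2n-1}s_jZ_j\Big\|^t. \tag{1.3}
$$

Average this over all choices of signs. By (1.1),

$$
E\Big\|\sum_{j=1}^nZ_j\Big\|^t\le(2n-1)\,T^t\,E\|Z_1\|^t<n\,C^t(\rho+\varepsilon)^t. \tag{1.4}
$$

By Markov's inequality, $\|\sum_{j=1}^nZ_j\|\le(Qn)^{1/t}C(\rho+\varepsilon)$ with probability greater than $1-1/Q$. In that event

$$
\|g_{apx}-f\|\le\frac1n\Big\|\sum_{j=1}^nZ_j\Big\|+\varepsilon\le Q^{1/t}\,\frac{C(\rho+\varepsilon)}{n^{1-1/t}}+\varepsilon. \tag{1.5}
$$

As $Q>1$, this gives (1.2). □

All expectations in this proof are finite sums. The bound (1.5) is slightly stronger than required, because the last $\varepsilon$ is not multiplied by $Q^{1/t}$. We may use it as the stopping rule in the algorithm of [SaSa08].

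**Algorithm 1.2 (Sampling from a given approximation [SaSa08])**

Given: *$f$, $h_i$, $c_i$, $\rho$, $\varepsilon$, $n$, $Q$ as in Theorem 1.1*

1. *Draw $g_1,\dots,g_n$ and compute their average $g_{apx}$.*
2. *If $\|g_{apx}-f\|$ exceeds the right-hand side of (1.5), repeat Step 1.*

Output: $g_{apx}$

**Corollary 1.3 (Number of rounds)** *The expected number of rounds of Algorithm 1.2 is less than $Q/(Q-1)$.*

**Proof:** The rounds are independent and succeed with the same probability, which exceeds $1-1/Q$. □

The same proof covers networks given by an integral. Here we use the standard fact that $\mathcal L^p$, $1\le p<\infty$, has type $\min\{p,2\}$ [LeTa91, Chapter 9].

**Theorem 1.4 (Sampling from an integral representation [SaSa08, Theorem 2.4])** *Let $X=\mathcal L^p(H)$, where $H\subseteq\mathbb R^d$ is open and $1\le p<\infty$. Put $t=\min\{p,2\}$ and let $C$ be as above. Suppose that*

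$$
f(x)=\int_Aw(a)\varphi(x,a)\,\mathrm da,\qquad\int_A|w(a)|\,\mathrm da=1,
$$

*where $A\subseteq\mathbb R^k$ and $\varphi$ is jointly measurable. Let $\rho>0$ satisfy $\|f\pm\varphi(\cdot,a)\|\le\rho$ for all $a\in A$. Draw $a_1,\dots,a_n$ independently with density $|w|$, and let $g_{apx}$ be the average of the functions $g_j=\operatorname{sgn}(w(a_j))\,\varphi(\cdot,a_j)$. Then for every $Q>1$*

$$
\Pr\Big[\|g_{apx}-f\|>Q^{1/t}\frac{C\rho}{n^{1-1/t}}\Big]<\frac1Q.
$$

**Proof:** The $g_j$ are bounded random vectors in a separable space, so they are Bochner integrable. Testing against elements of the dual space and using Fubini's theorem gives $Eg_j=f$. Now repeat the proof of Theorem 1.1 with $f_{apx}=f$ and $\varepsilon=0$. Inequality (1.3) is Jensen's inequality, and (1.4) remains strict because $2n-1<2n$ and $\rho>0$. □

## 2 Comparison of Proofs

**Symmetrization vs. majority** The usual proof takes independent copies $Z_j'$ and independent random signs $\sigma_j$. With all sums over $j\le n$, it runs as follows:

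$$
\begin{aligned}
E\Big\|\sum Z_j\Big\|^t&\le E\Big\|\sum(Z_j-Z_j')\Big\|^t=E\Big\|\sum\sigma_j(Z_j-Z_j')\Big\|^t\\
&\le nT^tE\|Z_1-Z_1'\|^t\le n(2T)^tE\|Z_1\|^t.
\end{aligned}
$$

This is also the constant supplied by [LeTa91, Proposition 9.11]; see [DGVW10, Proposition 3.1].

Both proofs use extra draws, convexity and the definition of type. Ours omits the pairing of terms, the invariance of the joint distribution under sign changes, and the triangle inequality that undoes the pairing. In their place it counts signs.

| Proof | Steps besides extra draws, convexity, type and Markov's inequality | $C$ |
|---|---|---|
| [SaSa08] | symmetrization (cited); splitting with a parameter $\beta$; optimizing $\beta$ | $2T$ |
| Direct symmetrization, as in [SiXu21, Iv26] | forming differences; sign invariance; undoing differences | $2T$ |
| Theorem 1.1 | choosing $n$ equal signs | $2^{1/t}T$ |

Table 2.1: Ingredients of the proofs.

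Symmetrization is already short, so the saving over it is modest in length. It also applies to summands with different distributions, whereas the equality in (1.3) needs a common one. Theorem 1.1 has a common distribution by assumption, and our proof takes advantage of this.

**Related ideas** It is classical that deleting independent mean-zero terms cannot increase the expectation of a convex function; see [LeTa91]. Splitting a signed sum into its positive and negative parts is classical too. Signs are compared with a division of the sample into halves by Bartlett and Mendelson [BaMe02, Lemma 3] and by Tolstikhin, Zhivotovskiy and Blanchard [TZB15].

For $X=\mathbb R$, the first inequality in (1.4) is the identically distributed case of the inequality of von Bahr and Esseen [BaEs65], with their factor $2-1/n$. Pinelis [Pn10] gives sharper scalar bounds of this kind.

Our contribution is the use of (1.3) in place of symmetrization. We know of no earlier appearance of it, although so short an argument may be folklore.

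**The constant in $\mathcal L^p$** Let $1\le p\le2$. For real numbers $a_j$ we have

$$
E\Big|\sum\sigma_ja_j\Big|^p\le\Big(\sum a_j^2\Big)^{p/2}\le\sum|a_j|^p.
$$

Integrating gives (1.1) in $\mathcal L^p$ with $t=p$ and $T=1$, so Theorem 1.1 holds with $C=2^{1/p}$. A remark after Corollary 2.3 in [SaSa08] asserts that $C=1$ suffices. This is true for $p=1$ by the triangle inequality, and for $p=2$ by additivity of variance. It fails in between, so it cannot be counted as part of the theorem.

**Claim 2.1 (The type constant alone is not enough)** *For $1<p<2$, estimate (1.2) with $t=p$ and $C=1$ is false in $\mathcal L^p(0,1)$.*

**Proof:** Take $N$ disjointly supported unit vectors $e_i$. Put $h_i=e_i-\frac1N\sum_le_l$, $c_i=1/N$ and $\mathcal G=\{h_1,\dots,h_N\}$. Let $f=f_{apx}=0$, $\rho=\|h_1\|$, $n=2$ and $Q=1+2/N$. For $i\ne l$ and $N\to\infty$,

$$
\begin{aligned}
2Q\rho^p&=2Q\big((1-\tfrac1N)^p+(N-1)N^{-p}\big)=2+2N^{1-p}+O(1/N),\\
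\|h_i+h_l\|^p&=2(1-\tfrac2N)^p+(N-2)(\tfrac2N)^p=2+2^pN^{1-p}+O(1/N).
\end{aligned}
$$

Since $1<p<2$, the second quantity is larger for large $N$. The two draws are distinct with probability $1-1/N>1/Q$, and in that case $\|g_{apx}-f\|>Q^{1/p}\rho/2^{1-1/p}$. This contradicts (1.2) with $C=1$ once $\varepsilon$ is small enough. □

## 3 Randomized Pruning of Kernel Networks

For completeness we derive the application made in Theorem 7.1 of [SaSa08]. In a Hilbert space no signs are needed: Maurey's variance computation applies directly to the functional being minimized. This idea is known; see Shalev-Shwartz, Srebro and Zhang [SSZ10].

Let $X$ be a real reproducing kernel Hilbert space with kernel $k$ and norm $\|\cdot\|_k$. For data $(x_i,y_i)_{i=1}^N$ and $\gamma>0$ put

$$
\mathcal F(g)=\frac1N\sum_{i=1}^N(g(x_i)-y_i)^2+\gamma\|g\|_k^2.
$$

In [SaSa08] the pruned network is written as a plain average of kernel functions. It needs to be rescaled to match the minimizer. For example, if $N=1$, $y_1=0$ and $k(x_1,x_1)=1$, then the minimum of $\mathcal F$ is $0$, while every plain average has $\mathcal F=1+\gamma$. We state the result with the scale and signs restored.

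**Theorem 3.1 (Pruning a regularization network, after [SaSa08])** *Let $f_0=\sum_{i=1}^Nc_ik(\cdot,x_i)$ minimize $\mathcal F$. Put $L=\sum_i|c_i|$ and $\kappa=\max_ik(x_i,x_i)$, and assume $L>0$. Draw $g_1,\dots,g_n$ independently, choosing $L\operatorname{sgn}(c_i)k(\cdot,x_i)$ with probability $|c_i|/L$, and let $g_{apx}$ be their average. If $\delta>0$, $Q>1$ and $n\ge QL^2(\kappa^2+\gamma\kappa)/\delta^2$, then with probability at least $1-1/Q$*

$$
\sqrt{\mathcal F(g_{apx})}\le\sqrt{\mathcal F(f_0)}+\delta.
$$

**Proof:** We have $Eg_j=f_0$. The reproducing property and the Cauchy–Schwarz inequality give $\|g_j\|_k^2\le L^2\kappa$ and $|g_j(x_i)|\le L\kappa$. Expanding the squares and using independence,

$$
E\mathcal F(g_{apx})-\mathcal F(f_0)=\frac1n\Big(\frac1N\sum_{i=1}^N\operatorname{Var}g_1(x_i)+\gamma E\|g_1-f_0\|_k^2\Big)\le\frac{L^2(\kappa^2+\gamma\kappa)}n\le\frac{\delta^2}Q.
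$$

The random variable $\mathcal F(g_{apx})-\mathcal F(f_0)$ is nonnegative. By Markov's inequality it is at most $\delta^2$ with probability at least $1-1/Q$. Finally, $\sqrt{\mathcal F(f_0)+\delta^2}\le\sqrt{\mathcal F(f_0)}+\delta$. □

If $L=0$, then $f_0=0$ and there is nothing to prune.

## 4 Conclusion

We proved the main estimate of [SaSa08] in every Banach space of type $t$, directly from the definition. The key step is that a sum of $n$ independent, identically distributed, centered vectors has no larger $t$-th moment than any signed sum of $2n-1$ such vectors. This replaces symmetrization and gives the constant $2^{1/t}T$. We showed that $T$ itself does not suffice in general. We have not determined the optimal constant.
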